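# Nearly Linear Algorithms for Approximating the Robustness Function of a Matroid

Claude

*Autonomous unpublished manuscript*

## Abstract

An adversary with a limited budget raises the weights of the elements of a matroid, paying a given cost per unit for each element. The *robustness function* records, for every budget, how much heavier a minimum weight base can be made. Frederickson and Solis-Oba computed this function with $O(m^4n^4)$ independence tests, for a matroid with $m$ elements and rank $n$. We give a deterministic algorithm that approximates it within a factor $1+\varepsilon$, at all budgets simultaneously, with $O(\varepsilon^{-3}m\log^4(m/\varepsilon))$ tests. The bound holds for every matroid and does not depend on the magnitudes of the weights or costs. For minimum spanning trees it bounds the total running time. No such bound is possible for the exact function, which we show can have $mn/4$ breakpoints when $m\ge 2n^2$.

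The algorithm extends to integer polymatroids, with $O(\varepsilon^{-4}m\log^5(mn/\varepsilon))$ evaluations of the rank function. For transversal and scheduling matroids with polynomially bounded integer costs, we also evaluate the function exactly at one budget in almost linear time.

## 1 Introduction

Classical sensitivity analysis describes how an optimum responds when one input value changes. For a minimum weight base of a matroid this is easy, since a single exchange gives the answer. Frederickson and Solis-Oba [7, 8] studied the harder situation in which all the weights change together. Raising the weight of element $e$ costs $c(e)$ per unit, and the *robustness function* $F(b)$ is the largest increase in the weight of a minimum weight base that a budget $b$ can buy. They proved that $F$ is concave and piecewise linear with at most $mn$ breakpoints, and they computed it in $O(m^5n^2+m^4n^4\tau)$ time. Here $m$ is the number of elements, $n$ is the rank, and $\tau$ is the time for an independence test. Finding a minimum weight base takes only $m$ tests, so it is natural to ask whether measuring robustness is really much harder than optimizing.

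Later work covers parts of the function. Jüttner [12] gave strongly polynomial algorithms for a single budget, for a wide class of problems, by parametric search. The last slope of $F$ is the inverse of the *strength* of the matroid, a number that does not depend on the weights. Chekuri and Quanrud [3] approximate the strength of a graph in nearly linear time, and Quanrud [14] approximates that of a matroid with a nearly linear number of tests, using randomization for real costs. Greedy base packings approximate the finer densities of the principal partition [1, 4, 16], again without weights. We know of no earlier nearly linear approximation of $F$ for general matroids, even at one budget.

We show that, up to a factor $1+\varepsilon$, the whole function is almost as easy to compute as one minimum weight base. With $O(\varepsilon^{-3}m\log^4(m/\varepsilon))$ independence tests, our deterministic algorithm produces a piecewise linear function $\tilde F$ such that
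$$\tilde F(b)\le F(b)\le(1+\varepsilon)\tilde F(b)\qquad\text{for all } b\ge0 .$$
It also supplies weight increases that achieve $\tilde F(b)$. The error is relative to the *increase* in the optimum, which may be tiny compared with the optimum itself. Weights may be arbitrary non-negative reals and costs arbitrary positive reals.

The algorithm rests on three ideas. First, a logarithmic number of rounds of single-element sensitivity analysis estimates all the densities of a matroid. Estimates alone do not suffice, because a set obtained by thresholding them can be expensive and yet have no effect on the optimum. The second idea is to open a gap at the threshold by changing the costs slightly. At a constant factor in time, this gives a *balanced* set, whose guarantee holds against every subset and every superset. Third, balanced sets can be combined across all weights with no accumulation of error, and each element needs attention only at a few slopes of $F$. We credit the sources of the individual techniques where they are used.

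For minimum spanning trees the total time is $O(\varepsilon^{-3}m\log^4(m/\varepsilon))$, compared with $O(n^3m^2\log(n^2/m))$ for the exact algorithm in [8]. We also construct graphs with parallel edges whose robustness functions have at least $mn/4$ breakpoints, for all $n\ge2$ and $m\ge2n^2$. In that range the upper bound of [7] is tight up to a constant, and a nearly linear algorithm for the whole function must approximate.

Frederickson and Solis-Oba close their paper by asking about non-matroid problems, and about faster evaluation at one budget for transversal and scheduling matroids. On the first question, we approximate the robustness function of linear optimization over any integer polymatroid with $O(\varepsilon^{-4}m\log^5(mn/\varepsilon))$ rank evaluations. On the second, for integer costs at most $U$, we compute $F(b)$ exactly in $a^{1+o(1)}\log^2(2U)$ time for a transversal matroid given by $a$ edges, and in $O(m\log^2m\log(mU))$ time for a scheduling matroid.

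Section 2 fixes terminology. Section 3 presents the general algorithm, and Section 4 its main subroutine. Sections 5, 6 and 7 implement it for matroids, graphs and polymatroids. Section 8 treats exact evaluation at one budget.

## 2 Matroid and Polymatroid Terminology

A *polymatroid* $M=(E,r)$ is a finite set $E$ with an integer-valued, non-decreasing, submodular function $r$ on its subsets such that $r(\emptyset)=0$. It is a *matroid* if $r(\{e\})\le1$ for all $e$. A *loop* is an element of rank $0$. The restriction $M|Y$ is $(Y,r)$. The contraction $M/X$ has ground set $E-X$ and rank function $r(\,\cdot\,\cup X)-r(X)$. Polymatroids obtained by these operations are *minors* of $M$.

We write $m$ and $n$ for the size and rank of the input, and assume $m,n\ge2$ and $0<\varepsilon\le1$. Arithmetic operations and comparisons take unit time. We make no attempt to optimize constants.

A *base* is an integer vector $x\ge0$ with $x(E)=r(E)$ and $x(S)\le r(S)$ for all $S$. Each element has a weight $w(e)\ge0$ and a cost $c(e)>0$. By the greedy algorithm [5], the minimum of $w\cdot x$ over all bases is
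$$g(w)=\int_0^\infty\big(r(E)-r(\{e\mid w(e)\le t\})\big)\,dt. \tag{1}$$
A *perturbation* is a vector $y\ge0$. Its *gain* is $\gamma(y)=g(w+y)-g(w)$, a concave function of $y$. Thus $F(b)=\max\{\gamma(y)\mid y\ge0,\ c\cdot y\le b\}$.

A *cut* is a set $R$ for which $\mathit{loss}(R)=r(E)-r(E-R)$ is positive. Its *rate* is $c(R)/\mathit{loss}(R)$. Every base has $x(R)\ge \mathit{loss}(R)$, so for $t\ge0$,
$$\gamma(y+t\mathbf 1_R)\ge\gamma(y)+t\cdot \mathit{loss}(R). \tag{2}$$

For a *price* $\sigma>0$ let $\phi_\sigma(S)=c(S)-\sigma r(S)$. Submodularity of $r$ gives
$$\phi_\sigma(T)\le\phi_\sigma(T\cap S)+\phi_\sigma(T\cup S)-\phi_\sigma(S). \tag{3}$$
Let $X\subseteq Y$. The pair $(X,Y)$ is *$\sigma$-dense* if $Y$ maximizes $\phi_\sigma$ among the sets between $X$ and $Y$, and *$\sigma$-sparse* if $X$ does. Explicitly, for all $X\subseteq T\subseteq Y$,
$$\text{dense: } c(Y-T)\ge\sigma\,(r(Y)-r(T)),\qquad \text{sparse: } c(T-X)\le\sigma\,(r(T)-r(X)).$$
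A dense pair stays dense when $\sigma$ decreases or $X$ grows. A sparse pair stays sparse when $\sigma$ increases or $Y$ shrinks. For $\alpha\le\beta$, a set $S$ is *$(\alpha,\beta)$-balanced* in $M$ if $(\emptyset,S)$ is $\alpha$-dense and $(S,E)$ is $\beta$-sparse.

**Lemma 2.1.**

1. *If $(X,Y)$ and $(Y,Z)$ are both $\sigma$-dense, or both $\sigma$-sparse, then so is $(X,Z)$.*
2. *If $S$ is $(\alpha,\beta)$-balanced, then $\phi_\alpha(T)-\phi_\alpha(E)\le\phi_\beta(S)-\phi_\beta(E)$ for all $T\subseteq E$.*

*Proof.* For the first part let $X\subseteq T\subseteq Z$ and apply (3) with $S=Y$. The right side is at most $\phi_\sigma(Z)$ in the dense case, and at most $\phi_\sigma(X)$ in the sparse case.

For the second part,
$$\phi_\alpha(T)-\phi_\alpha(E)\le\phi_\alpha(T\cup S)-\phi_\alpha(E)\le\phi_\beta(T\cup S)-\phi_\beta(E)\le\phi_\beta(S)-\phi_\beta(E).$$
The first step uses (3) and density, the second uses $\alpha\le\beta$ and $r(T\cup S)\le r(E)$, and the third uses sparsity. □

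In particular, the $(\sigma,\sigma)$-balanced sets are exactly the maximizers of $\phi_\sigma$.

## 3 The General Algorithm

We replace the budget by a price $\sigma$ and approximately maximize $\sigma\gamma(y)-c\cdot y$. The answers for a short list of prices then determine $\tilde F$. Throughout this section we use a routine *balance*$(M,c,\sigma,\delta)$ that returns a $(\sigma,(1+\delta)\sigma)$-balanced set. It is described in Section 4.

### 3.1 Solving the Problem for One Price

Let $e_1,\dots,e_p$ be the elements of the polymatroid at hand, in non-decreasing order of weight, and let $E_k=\{e_1,\dots,e_k\}$. We find a balanced set in every $M|E_k$ by divide and conquer. Exact versions of this scheme are familiar in separable convex optimization [9, 11].

**Algorithm** *lift*$(M,\sigma)$
&emsp;$S_0\leftarrow\emptyset$; $S_p\leftarrow$ *balance*$(M,c,\sigma,\varepsilon)$; *split*$(0,p)$
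&emsp;**if** $S_p\ne E$ **then return** the cut $E-S_p$
&emsp;**for** each $k$ and each $e\in S_k-S_{k-1}$ **do** $y(e)\leftarrow w(e_k)-w(e)$
&emsp;**return** $y$

**Procedure** *split*$(i,j)$
&emsp;**if** $j>i+1$ **then**
&emsp;&emsp;$k\leftarrow\lfloor(i+j)/2\rfloor$
&emsp;&emsp;$S_k\leftarrow S_i\ \cup$ *balance*$\big((M|(S_j\cap E_k))/S_i,\ c,\ \sigma,\ \varepsilon\big)$
&emsp;&emsp;*split*$(i,k)$; *split*$(k,j)$
&emsp;**end if**

**Lemma 3.1.** *Suppose that every call to balance returns an $(\alpha,\beta)$-balanced set. Then $S_0\subseteq\dots\subseteq S_p$, and each $S_k$ is $(\alpha,\beta)$-balanced in $M|E_k$. Each element takes part in $O(\log m)$ of these calls.*

*Proof.* By construction $S_i\subseteq S_k\subseteq S_j\cap E_k$, so the sets are nested. The sets $S_j-S_i$ at one depth of the recursion are disjoint, which proves the last claim.

The balance claim holds for $S_0$ and $S_p$. Assume it for $S_i$ and $S_j$. The pairs $(\emptyset,S_i)$ and $(S_i,S_k)$ are $\alpha$-dense, and hence so is $(\emptyset,S_k)$. If $S_j\cap E_k\subseteq T\subseteq E_k$, then (3) gives
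$$\phi_\beta(T)-\phi_\beta(S_j\cap E_k)\le\phi_\beta(T\cup S_j)-\phi_\beta(S_j)\le0.$$
Thus $(S_j\cap E_k,E_k)$ is $\beta$-sparse. So is $(S_k,S_j\cap E_k)$, and by Lemma 2.1 so is $(S_k,E_k)$. □

**Lemma 3.2.** *Let $S_0\subseteq\dots\subseteq S_p$ be any chain with $S_k$ $(\alpha,\beta)$-balanced in $M|E_k$. If $S_p\neq E$, then $E-S_p$ is a cut of rate at most $\beta$. Otherwise the vector $y$ defined in lift is a perturbation, and*
$$\alpha\gamma(z)-c\cdot z\le\beta\gamma(y)-c\cdot y\qquad\text{for all }z\ge0. \tag{4}$$
*An element of cost greater than $\beta n$ is not in the cut, and is not raised by $y$.*

*Proof.* If $S_p\ne E$, sparsity gives $0<c(E-S_p)\le\beta\cdot\mathit{loss}(E-S_p)$.

Suppose $S_p=E$. We have $y\ge0$ because $S_k\subseteq E_k$. Let $E(t)$, $S(t)$ and $T(t)$ be the sets of elements of weight at most $t$ under $w$, $w+y$ and $w+z$, respectively. If $|E(t)|=k$, then $E(t)=E_k$ and $S(t)=S_k$. By (1) and the identity $c\cdot z=\int_0^\infty c(E(t)-T(t))\,dt$,
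$$\alpha\gamma(z)-c\cdot z=\int_0^\infty\big(\phi_\alpha(T(t))-\phi_\alpha(E(t))\big)\,dt .$$
The same formula holds with $\beta$, $y$ and $S(t)$. Lemma 2.1, applied in $M|E(t)$ for each $t$, gives (4).

Finally, if $e_k\notin S_k$, then sparsity gives $c(e_k)\le\beta n$. □

### 3.2 Covering All Budgets

At price $\sigma$, call $e$ *light* if $c(e)\le\varepsilon\sigma/m$, *heavy* if $c(e)>2n\sigma$, and *active* otherwise. Denote these three sets by $L$, $H$ and $A$, and let $N=H\cup A$. Note that $c(L)\le\varepsilon\sigma$. We write $g_N$ and $\gamma_N$ for the optimum and the gain in $M|N$.

**Algorithm** *probe*$(\sigma)$
&emsp;**if** $r(N)<n$ **then return** the cut $L$
&emsp;Run *lift*$(M|N,\sigma)$.
&emsp;**if** it returns a cut $R$ **then return** the cut $R\cup L$
&emsp;Let $y'$ be the perturbation returned, and let $G^*=g_N(w+y')-g(w)$.
&emsp;Compute a number $G$ with $G^*/(1+\varepsilon)\le G\le G^*$.
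&emsp;Let $y$ equal $y'$ on $N$ and $G$ on every element of $L$.
&emsp;**return** $(y,G)$

**Lemma 3.3.** *Algorithm probe returns either a cut of rate at most $(1+2\varepsilon)\sigma$, or a pair $(y,G)$ with $\gamma(y)\ge G\ge0$ and*
$$\sigma\gamma(z)-c\cdot z\le(1+\varepsilon)^3\sigma G-c\cdot y\qquad\text{for all }z\ge0 .$$

*Proof.* A cut has loss at least $1$, so $L$ contributes at most $\varepsilon\sigma$ to its rate. When $r(N)=n$, the loss of $R\cup L$ in $M$ equals that of $R$ in $M|N$. With Lemma 3.2, this proves the claim about cuts.

Now suppose that a pair is returned. The bases of $M|N$ are the bases $x$ of $M$ with $x(L)=0$. Hence $G_0=g_N(w)-g(w)\ge0$ and $G^*=G_0+\gamma_N(y')\ge0$. Under $w+y$, a base with $x(L)=0$ weighs at least $g(w)+G^*$, and a base with $x(L)\ge1$ weighs at least $g(w)+G$. So $\gamma(y)\ge G$.

For any $z\ge0$ we have $\gamma(z)\le G_0+\gamma_N(z|_N)$. By (4) in $M|N$,
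$$\sigma\gamma(z)-c\cdot z\le(1+\varepsilon)\sigma G^*-c\cdot y'\le(1+\varepsilon)^2\sigma G+\varepsilon\sigma G-c\cdot y .$$
The claim follows from $(1+\varepsilon)^2+\varepsilon\le(1+\varepsilon)^3$. □

The main algorithm increases the price geometrically and skips the ranges in which no element is active.

**Algorithm** *sweep*$(M,w,c,\varepsilon)$
&emsp;Record the pair $(0,0)$; $\sigma\leftarrow\min_e c(e)/2n$
&emsp;**loop**
&emsp;&emsp;Record the output of *probe*$(\sigma)$.
&emsp;&emsp;**if** $A\ne\emptyset$ **then** $\sigma\leftarrow(1+\varepsilon)\sigma$
&emsp;&emsp;**else if** $H\ne\emptyset$ **then** $\sigma\leftarrow\min_{e\in H}c(e)/2n$
&emsp;&emsp;**else** exit the loop
&emsp;**end loop**
&emsp;Let $R$ be a recorded cut of smallest rate.
&emsp;Let $\mathcal K$ be the sum of the convex hull of the points $(c\cdot y,G)$, over the recorded pairs, and the ray generated by $(c(R),\mathit{loss}(R))$.
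&emsp;**return** the function $\tilde F(b)=\max\{v\mid(b,v)\in\mathcal K\}$

At the last price all elements are light, so at least one cut is recorded.

**Theorem 3.1.** *Algorithm sweep returns a function with $\tilde F(b)\le F(b)\le(1+\varepsilon)^4\tilde F(b)$ for all $b\ge0$. The number of probes, and the sum of $|A|$ over all probes, are $O(\varepsilon^{-1}m\log(mn/\varepsilon))$.*

*Proof.* Element $e$ is active for $c(e)/2n\le\sigma<mc(e)/\varepsilon$, and hence in $O(\varepsilon^{-1}\log(mn/\varepsilon))$ probes. Each probe without active elements directly follows one that has some. This proves the counting claims.

Each point $(b,\tilde F(b))$ is a convex combination of two recorded points, or a recorded point plus a non-negative multiple of $(c(R),\mathit{loss}(R))$. Take the same combination of the corresponding vectors $y$ and $\mathbf 1_R$. Its cost is $b$. By concavity of $\gamma$ and (2), its gain is at least $\tilde F(b)$.

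For the upper bound, fix $b$ and let $1/s$ be the slope of a piece of $\tilde F$ containing $b$. Then $s$ is positive and at most the rate of $R$, and
$$sv-u\le s\tilde F(b)-b\qquad\text{for all }(u,v)\in\mathcal K .$$
Let $\sigma=s/(1+\varepsilon)^4$. We claim that some recorded output is a valid output of *probe*$(\sigma')$ for a price $\sigma'\in[\sigma,(1+\varepsilon)\sigma]$. This is clear if that interval contains a probed price. Otherwise $\sigma$ lies before the first price, in a skipped range, or after the last price, and no element is active at $\sigma$. By the last claim of Lemma 3.2, the valid outputs then depend only on $L$. So we may take $\sigma'=\sigma$ and use the output of the preceding probe, or the pair $(0,0)$ if there is none.

This output is not a cut, since its rate would be at most $(1+2\varepsilon)(1+\varepsilon)\sigma<s$. So it is a pair $(y,G)$. Lemma 3.3, with $z$ optimal for budget $b$, gives
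$$\sigma F(b)-b\le\sigma'\gamma(z)-c\cdot z\le sG-c\cdot y\le s\tilde F(b)-b .$$
Therefore $F(b)\le(1+\varepsilon)^4\tilde F(b)$. □

Running *sweep* with $\varepsilon/6$ in place of $\varepsilon$ gives the factor $1+\varepsilon$. An output is stored by its part on the active elements, together with $\sigma$ and $G$. Once a binary search has located $b$, a perturbation of cost $b$ and gain at least $\tilde F(b)$ can be written down in $O(m)$ time.

## 4 Finding a Balanced Set

### 4.1 Estimating the Densities

We first locate the maximizers of all the functions $\phi_\sigma$ approximately. Give each element a *key* $\kappa(e)$, initially $0$, and let $K_s=\{f\mid\kappa(f)>s\}$ for $s\ge0$. For an element $e$ that is not a loop, put
$$h(s)=r(K_s\cup\{e\})-r(K_s).$$
This function is non-decreasing by submodularity. It is $0$ for $s<\kappa(e)$ and positive for large $s$. To *raise* $e$ is to increase its key to the unique $t$ with
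$$\int_0^t h(s)\,ds=c(e).$$
This adds $h(s)$ to $r(K_s)$ for $s<t$ and changes nothing for $s\ge t$. In other words, the key of $e$ grows until the maximum total key of a base has grown by $c(e)$. This is a sensitivity question about a single element.

**Algorithm** *estimate*$(M,c,\eta)$
&emsp;Set $d(e)\leftarrow\infty$ for every loop $e$, and delete the loops.
&emsp;$\xi\leftarrow\eta/4$; $q\leftarrow\lceil(1+\ln n)/\xi^2\rceil$
&emsp;**for** $q$ rounds **do** raise every element once, in a fixed order
&emsp;Set $d(e)\leftarrow\kappa(e)/q$ for every remaining element.
&emsp;**return** $d$

For example, take the uniform matroid of rank 2 on three elements with costs $1,1,4$. After one, two and three rounds the keys are $(1,1,5)$, $(2,3,9)$ and $(4,5,13)$. From then on they grow by $2,2,4$ per round. These are the prices at which the elements leave the maximizer of $\phi_\sigma$.

For matroids, a raise resembles a step of Young's GreedyDual rule [18] and of the local ratio algorithm of Garg, Jordan and Svensson [10]. Our analysis follows the pattern used for greedy packings [4, 16, 19], which combines exponential potentials with a comparison to a restriction and a contraction.

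**Lemma 4.1.** *Let $M$ have no loops and rank at most $n$, and let $0<\eta\le1$. If $(\emptyset,E)$ is $\sigma$-dense, every final key is at least $(1-2\xi)q\sigma$. If $(\emptyset,E)$ is $\sigma$-sparse, every final key is at most $(1+2\xi)q\sigma$.*

*Proof.* Let $\nu=\xi/\sigma$. In the dense case define
$$\Phi=\nu\int_0^\infty \exp(-\nu s)\,(r(E)-r(K_s))\,ds,$$
and let $\Phi_\ell$ be its value after round $\ell$, so that $\Phi_0\le n$. Raising $e$ to $t$ decreases $\Phi$ by at least $\nu c(e)\exp(-\nu t)$. In terms of the keys at the end of round $\ell$,
$$\Phi_{\ell-1}-\Phi_\ell\ge\nu\sum_e c(e)\exp(-\nu\kappa(e))=\nu^2\int_0^\infty \exp(-\nu s)\,c(E-K_s)\,ds\ge\xi\Phi_\ell .$$
Suppose that $e$ is raised to $t$ in round $q$. Just before this step we have $h(s)\ge1$, and hence $r(K_s)\le r(E)-1$, for all $s\ge t$. Thus $\exp(-\nu t)\le\Phi_{q-1}\le n(1+\xi)^{1-q}$, and
$$\nu t\ge q(\xi-\xi^2/2)-1-\ln n\ge q\xi(1-2\xi).$$

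In the sparse case define $\Psi=n+\nu\int_0^\infty\exp(\nu s)\,r(K_s)\,ds$, so that $\Psi_0=n$. In the same way,
$$\Psi_\ell-\Psi_{\ell-1}\le\nu\sum_ec(e)\exp(\nu\kappa(e))=\nu\Big(c(E)+\nu\int_0^\infty\exp(\nu s)\,c(K_s)\,ds\Big)\le\xi\Psi_\ell .$$
If $t$ is a final key, then $r(K_s)\ge1$ for $s<t$. Hence $\exp(\nu t)\le\Psi_q\le n(1-\xi)^{-q}$, and
$$\nu t\le\ln n+q(\xi+\xi^2)\le q\xi(1+2\xi). \qquad\square$$

**Lemma 4.2.** *Let $0<\eta\le1$. For every $\sigma>0$ and every maximizer $D$ of $\phi_\sigma$, the output of estimate satisfies*
$$\{e\mid d(e)>(1+\eta)\sigma\}\subseteq D\subseteq\{e\mid d(e)\ge\sigma/(1+\eta)\}.$$
*This remains true if each raise chooses any $t$ with $c(e)\le\int_0^th\le(1+\xi)c(e)$.*

*Proof.* Loops belong to $D$ and do not affect ranks, so assume that there are none. First suppose that all raises are exact. Run the same $q$ rounds, in the same order, on $M|D$ and on $M/D$, with keys $\kappa'$ and $\kappa''$. The pair $(D,E)$ is $\sigma$-sparse and costs are positive, so $M/D$ has no loops.

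By induction on the raises, $\kappa'\le\kappa$ on $D$ and $\kappa\le\kappa''$ outside $D$. Indeed, these inequalities imply $K'_s\subseteq K_s\subseteq D\cup K''_s$. By submodularity, the function $h$ of the next raise is then no smaller in $M|D$, and no larger in $M/D$, than it is in $M$. So the inequalities persist. Lemma 4.1 now gives $d(e)\ge(1-2\xi)\sigma$ on $D$, and $d(e)\le(1+2\xi)\sigma$ outside $D$.

The same induction places the keys of an inexact run between those of the exact runs with costs $c$ and $(1+\xi)c$. The latter keys are $1+\xi$ times the former. It remains to note that $1-2\xi\ge1/(1+\eta)$ and $(1+\xi)(1+2\xi)\le1+\eta$. □

### 4.2 Opening a Gap

The estimates leave undecided the elements close to a threshold. We choose a threshold near which there are few of them, make the elements above it slightly more expensive, and recurse on the undecided elements. The change in costs gives the recursive call a tolerance much wider than the band of undecided estimates. As a result, the instances shrink faster than the cost of the required accuracy grows. Balanced sets play a role here similar to that of the fair cuts of Li, Nanongkai, Panigrahi and Saranurak [13].

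**Algorithm** *balance*$(M,c,\sigma,\delta)$
&emsp;**if** $E=\emptyset$ **then return** $\emptyset$
&emsp;$\mu\leftarrow1+\delta/4$; $\eta\leftarrow\delta/5000$; $\lambda\leftarrow1+\eta$
&emsp;$d\leftarrow$ *estimate*$(M,c,\eta)$
&emsp;Among the values $\theta=\mu\sigma\lambda^{7j}$, $0\le j\le127$, choose one with the fewest estimates in $[\theta\lambda^{-3},\theta\lambda^3]$.
&emsp;$X\leftarrow\{e\mid d(e)>\theta\lambda^3\}$; $W\leftarrow\{e\mid d(e)>\theta\}$; $Y\leftarrow\{e\mid d(e)\ge\theta\lambda^{-3}\}$
&emsp;Let $c'$ equal $\mu c$ on $W$ and $c$ elsewhere.
&emsp;**return** $X\ \cup$ *balance*$((M|Y)/X,\ c',\ \theta,\ \delta/4)$

**Lemma 4.3.** *For $0<\delta\le1$, algorithm balance returns a $(\sigma,(1+\delta)\sigma)$-balanced set. At depth $k$ of the recursion it calls estimate on at most $|E|/128^k$ elements, with $\eta=\Theta(\delta/4^k)$.*

*Proof.* The 128 intervals are disjoint, so $|Y-X|\le|E|/128$. This proves the second claim and termination. Also $\lambda^{889}\le\exp(\delta/5)\le\mu$, so $\mu\sigma\le\theta\le\mu^2\sigma$.

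With respect to $c$, let $P$ maximize $\phi_{\theta\lambda^2}$ and let $Q$ maximize $\phi_{\theta\lambda^{-2}}$. By Lemma 4.2,
$$X\subseteq P\subseteq W\subseteq Q\subseteq Y .$$
We now measure density and sparsity with respect to $c'$. Since $c'=\mu c$ on $P$, the pair $(\emptyset,P)$ is $\mu\theta\lambda^2$-dense. Since $c'=c$ outside $Q$, the pair $(Q,E)$ is $\theta\lambda^{-2}$-sparse. Let $S$ be the returned set. By induction, $(X,S)$ is $\theta$-dense and $(S,Y)$ is $\mu\theta$-sparse.

We claim that $P\subseteq S\subseteq Q$. Put $\Delta=r(P\cup S)-r(S)$, which is at most $r(P)-r(P\cap S)$. Since $P\cup S\subseteq Y$,
$$\mu\theta\lambda^2\Delta\le c'(P-S)\le\mu\theta\Delta .$$
Hence $\Delta=0$, and $P-S$ is empty because costs are positive. Similarly put $\Delta'=r(S\cup Q)-r(Q)$, which is at most $r(S)-r(S\cap Q)$. Since $X\subseteq S\cap Q$,
$$\theta\Delta'\le c'(S-Q)\le\theta\lambda^{-2}\Delta',$$
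and so $S-Q$ is empty.

It follows that $(\emptyset,P)$ and $(P,S)$ are $\theta$-dense, and that $(S,Q)$ and $(Q,E)$ are $\mu\theta$-sparse. By Lemma 2.1, $S$ is $(\theta,\mu\theta)$-balanced for $c'$. As $c'/\mu\le c\le c'$, it is $(\theta/\mu,\mu\theta)$-balanced for $c$. Finally, $\theta/\mu\ge\sigma$ and $\mu\theta\le\mu^3\sigma\le(1+\delta)\sigma$. □

## 5 Arbitrary Matroids

Let $M$ be a matroid with an independence test that takes time $\tau\ge n$. We test independence in a minor by adding a base of the contracted set. Whenever *split* or *balance* contracts further elements, we extend that base greedily, at one test per element.

**Lemma 5.1.** *On a minor of $M$ with $p$ elements, given a base of the contracted set, lift runs in $O(\varepsilon^{-2}p\log m\log^2n\cdot\tau)$ time.*

*Proof.* In *estimate*, keep a base $B$ of maximum total key, sorted by non-increasing key. Then $B\cap K_s$ spans $K_s$ for every $s$. If $e\in B$, the function $h$ steps from $0$ to $1$ at $\kappa(e)$, and the raise adds $c(e)$ to that key.

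If $e\notin B$, find by binary search the shortest prefix of $B$ that spans $e$, and let $f$ be its last element. Now $h$ steps from $0$ to $1$ at $\kappa(f)$. So we set $\kappa(e)=\kappa(f)+c(e)$ and exchange $f$ for $e$. For $s<\kappa(f)$ the span of $B\cap K_s$ is unchanged and contains $e$. For larger $s$, the sets $K_s$ and $B\cap K_s$ either both gain $e$ or both stay the same. Thus the invariant is kept.

A raise therefore takes $O(\log n)$ tests, and *estimate* takes $O(\eta^{-2}\log^2n)$ tests per element. By Lemma 4.3 the costs of the recursive calls of *balance* decrease geometrically, so it takes $O(\varepsilon^{-2}\log^2n)$ tests per element. Lemma 3.1 adds the factor $\log m$. □

We cannot afford to run *lift* on all of $M|N$ in each probe. We shrink this matroid by the deletion and contraction rules that Eppstein [6] used for offline minimum spanning trees. Break ties in weight by index, and let $B_H$ and $B_N$ be the greedy bases of $H$ and $N$. Define
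$$Z=B_H\cap B_N,\qquad M_\sigma=(M|(B_H\cup A))/Z .$$

**Lemma 5.2.** *The matroid $M_\sigma$ has at most $2|A|$ elements. The output of lift$(M_\sigma,\sigma)$ satisfies the conclusions of Lemma 3.2 for $M|N$, with $\alpha=\sigma$ and $\beta=(1+\varepsilon)\sigma$. It has the same gain or loss in both matroids.*

*Proof.* An element of $H-B_H$ is spanned by earlier elements of $H$, so $B_N\subseteq B_H\cup A$. As $|B_N|\ge|B_H|$, we get $|B_H-Z|\le|A|$. This bounds the size.

Let $z\ge0$ be supported on $A$. Under $w+z$ the greedy algorithm on $N$ still rejects $H-B_H$. It still accepts $Z$, because the set of predecessors of a heavy element can only shrink. So $g_N(w+z)$ is $w(Z)$ plus the optimum in $M_\sigma$, and $z$ has the same gain in both matroids. A subset of $A$ has the same loss in both, since $B_H$ spans $H$. By Lemma 3.2, the output of *lift* is supported on $A$.

This gives (4) in $M|N$ for all $z$ supported on $A$. For any other $z$, setting its heavy coordinates to zero lowers the gain by at most $z(H)$ and the cost by at least $2n\sigma z(H)$. The left side of (4) does not decrease, so (4) holds for all $z$. □

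The proof of Lemma 3.3 uses only these conclusions, so *probe* may run *lift* on $M_\sigma$.

**Theorem 5.1.** *For any matroid with non-negative weights and positive costs, a function $\tilde F$ with $\tilde F(b)\le F(b)\le(1+\varepsilon)\tilde F(b)$ for all $b\ge0$ can be computed deterministically with*
$$O\big(\varepsilon^{-3}\,m\log m\,\log^2n\,\log(m/\varepsilon)\big)$$
*independence tests. The running time is at most $O(\tau)$ times this bound.*

*Proof.* Before *sweep* starts, insert the elements in non-increasing order of cost, maintaining the greedy base of the inserted elements. If an insertion creates a circuit, we find the last element of the circuit in weight order by binary search, and discard it permanently. This takes $O(m\log n)$ tests in all. After each insertion we record the base, its weight, the total cost so far, and the discarded element.

For every price, $H$ and $N$ are prefixes of the insertion order. The records therefore give $r(N)$, $g_N(w)$, $c(L)$ and $Z$. The set $B_H-Z$ consists of the heavy elements discarded during the insertions of $A$. We obtain $G=G^*$ exactly by running the greedy algorithm on $M_\sigma$ before and after the perturbation.

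By Lemmas 5.1 and 5.2, a probe takes $O((1+\varepsilon^{-2}|A|\log m\log^2n)\tau)$ time. Summing with Theorem 3.1 gives the bound. It also covers the initial sorting and the computation of the convex hull. □

## 6 Graphic Matroids

Let $M$ be the graphic matroid of a connected graph with $n+1$ vertices and $m$ edges. Parallel edges are allowed.

**Theorem 6.1.** *For minimum spanning trees, the function $\tilde F$ of Theorem 5.1 can be computed deterministically in $O(\varepsilon^{-3}m\log m\log^2n\log(m/\varepsilon))$ time.*

*Proof.* Represent each minor by a graph without isolated vertices. The call *split*$(i,j)$ holds the graph of $(M|S_j)/S_i$. Every minor needed in *split* or *balance* is then built from the graph of the calling procedure, in time linear in the size of that graph.

A raise, or an insertion in the proof of Theorem 5.1, asks for an extreme edge on a path of a forest and makes at most one exchange. Dynamic trees [15] support links, cuts, root queries and such path queries in $O(\log n)$ time each.

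It remains to build the graphs of the matroids $M_\sigma$. An edge is in $Z$ exactly when it is among the first $|H|$ insertions and survives the first $|N|$. Both $|H|$ and $|N|$ are non-increasing in $\sigma$, so each edge is in $Z$ for a consecutive range of probes. We can thus maintain the forest $Z$ with $O(m)$ links and cuts in all, doing the cuts first at each new price. Finding the roots of the endpoints of the edges of $M_\sigma$ builds its graph in $O(|A|\log n)$ time. □

The next theorem shows that the exact function cannot be written down within this time.

**Theorem 6.2.** *For all $n\ge2$ and $m\ge2n^2$ there is a graphic matroid of rank $n$ with $m$ elements whose robustness function has at least $mn/4$ breakpoints.*

*Proof.* Take vertices $0,\dots,n$ and let $\ell=m-n(n+1)/2$. The edges have weights $1,\dots,m$ in the following order.

1. The edges of a complete graph on $1,\dots,n$, each of cost $1$.
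2. Spokes $j=1,\dots,\ell$. Spoke $j$ has cost $2n\min\{j,n\}$ and joins $0$ to the vertex of $1,\dots,n$ congruent to $j$ modulo $n$.
3. One edge of cost $2n\ell+1$ from $0$ to each other vertex.

Let $n<\sigma<2n\ell+1$. Any set $T$ misses at least $n-r(T)$ edges of the third kind, so $E$ maximizes $\phi_\sigma$. Apply Lemmas 3.1 and 3.2 with exact maximizers and $S_m=E$. The integral formula in the proof of Lemma 3.2 gives
$$\max_{b\ge0}\,(\sigma F(b)-b)=\sum_{k=1}^{m-1}\Big(\max_{T\subseteq E_k}\phi_\sigma(T)-\phi_\sigma(E_k)\Big).$$
The maximum on the left is attained at $0$ or at a breakpoint of $F$. So, as a function of $\sigma$, the left side has no more breakpoints than $F$. The terms on the right are convex, so a breakpoint of any term is a breakpoint of the sum.

Let $E_k$ end with spoke $j$, where $n\le j\le\ell$. The total costs of its spokes at the $n$ vertices are $2n(j-i)$, for $0\le i<n$. A component of $T$ that avoids $0$ and has $s\ge2$ vertices contributes at most $\binom s2-\sigma(s-1)<0$ to $\phi_\sigma(T)$. Hence only the component of $0$ matters, and
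$$\max_{T\subseteq E_k}\phi_\sigma(T)=\max_{0\le s\le n}\ \sum_{i=0}^{s-1}\big(2n(j-i)+i-\sigma\big).$$
The $n$ numbers $2n(j-i)+i$ decrease strictly with $i$, so each is a breakpoint of this term. They lie in $[2n,2n\ell]$, and they are distinct for distinct pairs $(i,j)$. This gives $n(\ell-n+1)\ge mn/4$ breakpoints. □

## 7 Polymatroids

Now let $M$ be an integer polymatroid whose rank function can be evaluated in time $\tau\ge m$. For example, $r(S)$ may be the maximum flow from a set $S$ of sources to a sink in a network with integer capacities. The rank $n$ may be exponentially large, so we cannot afford to expand $M$ into a matroid.

**Theorem 7.1.** *For any integer polymatroid with non-negative weights and positive costs, a function $\tilde F$ with $\tilde F(b)\le F(b)\le(1+\varepsilon)\tilde F(b)$ for all $b\ge0$ can be computed deterministically with*
$$O\big(\varepsilon^{-4}\,m\log^2m\,\log^2n\,\log(mn/\varepsilon)\big)$$
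*rank evaluations. The running time is at most $O(\tau)$ times this bound.*

*Proof.* A monotone sequence of $O(m)$ integers in $[0,n]$ can be approximated from below, within a factor $1+\xi$, by reading $O(\xi^{-1}\log m\log n)$ of its terms. Start at the small end, and repeatedly find by binary search the first term that exceeds $1+\xi$ times the current one.

Apply this to the step function $h$, and perform each raise with the approximation. Lemma 4.2 permits the resulting error. So *estimate* takes $O(\eta^{-3}\log m\log^2n)$ evaluations per element. Since $4^3<128$, Lemma 4.3 shows that *balance* takes $O(\varepsilon^{-3}\log m\log^2n)$ evaluations per element.

Before each call that *lift* or *split* makes to *balance*, contract the set $H'$ of heavy elements of the minor, and add $H'$ to the answer. The pair $(\emptyset,H')$ is $\sigma$-dense, so the answer is still balanced by Lemma 2.1. Only active elements now cause evaluations, and *lift* takes $O(\varepsilon^{-3}|A|\log^2m\log^2n)$ of them. The rest of its work takes $O(m\log m)$ time.

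To compute $G$, increase the weights one at a time. First send the light elements to infinity in order of cost, and then apply $y'$ to the active elements. By (1), moving the weight of $e$ from $u$ to $v$ adds
$$\int_u^v\big(r(T_t\cup\{e\})-r(T_t)\big)\,dt$$
to the optimum, where $T_t$ is the set of other elements of current weight at most $t$. These terms are non-negative and add up to $G^*$. Each integrand is monotone, so each term can be approximated from below within a factor $1+\varepsilon$ by $O(\varepsilon^{-1}\log m\log n)$ evaluations. The terms for light elements do not depend on $\sigma$, and we compute them only once.

Summing over the probes with Theorem 3.1 gives the bound. □

## 8 Exact Evaluation at One Budget

The method of Section 3.1 is exact when exact maximizers of $\phi_\sigma$ are available. Let $M$ be a transversal matroid, given by a bipartite graph with $a$ edges and no isolated vertices, and let $\Gamma(T)$ be the set of neighbors of $T\subseteq E$. In a *scheduling matroid*, as in [7], the other side consists of at most $m$ time slots, and each $\Gamma(\{e\})$ is an interval given by its endpoints.

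We use two known results. The rank function is $r(T)=\min_{T'\subseteq T}(|\Gamma(T')|+|T-T'|)$ [17]. A minimum cut in a network with $a$ arcs and integer capacities at most $C$ can be found deterministically in $a^{1+o(1)}\log(2C)$ time [2].

**Theorem 8.1.** *Let the costs be integers in $[1,U]$. For any $b\ge0$, the value $F(b)$ can be computed exactly in $a^{1+o(1)}\log^2(2U)$ time for a transversal matroid, and in $O(m\log^2m\log(mU))$ time for a scheduling matroid.*

*Proof.* Fix a price $\sigma$, and let $\bar c(e)=\min\{c(e),\sigma\}$. By the rank formula,
$$\max_{T\subseteq E_k}\phi_\sigma(T)=\sum_{e\in E_k}(c(e)-\bar c(e))+\max_{T'\subseteq E_k}\big(\bar c(T')-\sigma|\Gamma(T')|\big).$$
If $T_k$ attains the maximum on the right, then $S_k=T_k\cup\{e\in E_k\mid c(e)>\sigma\}$ attains the one on the left, and $r(S_k)=|\Gamma(T_k)|+|S_k-T_k|$.

We find nested sets $T_k$ by Lemma 3.1, using exact maximizers in the polymatroid $|\Gamma(\cdot)|$ with costs $\bar c$. The call *split*$(i,j)$ works on the subgraph induced by $T_j-T_i$ and $\Gamma(T_j)-\Gamma(T_i)$. The subgraphs at one depth are disjoint. A maximizer is given by a minimum cut, with capacity $\bar c(e)$ from a source to each element $e$, unbounded capacity on the edges, and capacity $\sigma$ from each neighbor to a sink.

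For a scheduling matroid, the neighborhoods in a subproblem are still intervals after the remaining slots are renumbered. Elements with empty intervals are always chosen. For the others, the best value $V(v)$ that uses only the first $v$ slots satisfies $V(0)=0$ and
$$V(v)=\max\Big\{V(v-1),\ \max_{u<v}\big(V(u)+\bar c(u,v)-\sigma(v-u)\big)\Big\}.$$
Here $\bar c(u,v)$ is the cost of the elements whose intervals lie within slots $u+1,\dots,v$. A balanced tree over $u$, with prefix additions and maximum queries, solves this recurrence in $O(\log m)$ time per slot and element. One price thus takes $O(m\log^2m)$ time.

The chain $S_k$ gives a cut or a perturbation as in Lemma 3.2. We bisect an interval $[\sigma^-,\sigma^+]$, keeping two properties. The price $\sigma^-$ gives a perturbation $y^-$ of cost at most $b$. The price $\sigma^+$ gives either a cut $R$ or a perturbation $y^+$ of cost greater than $b$. The interval $[1/2,\,mU+1]$ has both properties. After $O(\log(mU))$ steps the length is less than $1/n^2$. All prices used have $O(\log(mU))$ bits, so the time is as stated.

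Two distinct lines $\sigma\mapsto\phi_\sigma(T)$ can meet only at a fraction with denominator at most $n$. The final interval contains at most one such fraction. Let $\sigma^*$ be that fraction, or any point of the interval if there is none. The maximizers found at both ends remain maximizers at $\sigma^*$. By Lemma 3.2, $y^-$ maximizes $\sigma^*\gamma(y)-c\cdot y$.

If $\sigma^+$ gave $y^+$, then $y^+$ is a maximizer too, and by concavity so is every point of the segment from $y^-$ to $y^+$. If it gave $R$, then both $E$ and $E-R$ maximize $\phi_{\sigma^*}$, so $R$ has rate $\sigma^*$. By (2), every $y^-+t\mathbf 1_R$ with $t\ge0$ is then a maximizer.

In either case one of these maximizers has cost exactly $b$, and it is therefore optimal for budget $b$. Gain is an affine function of cost on the maximizers, so $F(b)$ follows from (1) and the known ranks. □

## 9 Conclusions

For fixed $\varepsilon$, the response of a minimum weight base to simultaneous weight increases can be approximated, for all budgets, with only a polylogarithmic factor more independence tests than the greedy algorithm uses to find the base. The only operations needed on the matroid are greedy insertions and single exchanges. The analysis uses only that the rank function is monotone, submodular and integral, which is why it carries over to polymatroids.

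Several questions remain. We do not know the best dependence on $\varepsilon$, or whether the exact function can be computed in time nearly linear in the input size plus the number of its breakpoints. The bounds of Section 8 depend on $\log U$, and it would be good to remove this dependence. Finally, formula (1) is what lets us treat the weight levels separately. It fails for shortest paths and for matroid intersection, where a different approach will be needed.
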